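# Differentially Private Data Generalization by Sampling Alone

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random sampling makes $k$-anonymization differentially private when the generalizations are fixed before the data are seen. When they are chosen from the data, existing methods add noise or run the exponential mechanism. We show that, for a large class of rules, sampling also suffices for making this choice.

Consider a deterministic rule that maps tables to a join-semilattice. Suppose that it is monotone, never exceeds the join of its input, and is unchanged by the addition of a record that its output already covers. Draw $T=\lceil\log_2(1/\delta)\rceil$ independent samples at rate $\epsilon/(2T)$, and release the greatest element that the rule reproduces on all of them. We prove that this is $(\epsilon,\delta)$-differentially private for $\epsilon\le1$ and $\delta\le1/4$. The rule is used as a black box. The parameters depend neither on the table nor on the semilattice, which may be infinite.

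One such rule minimizes the number of suppressed records plus $\Lambda$ times the information loss, provided the loss is submodular and increases in steps of at least 1. For tables of at most $N$ records, we obtain a polynomial-time private $(1+O(\gamma))$-approximation with no additive error, once $\Lambda$ exceeds a threshold of order $\log(1/\delta)\log(N/\gamma\delta)/(\epsilon\gamma^2)$. Solutions for all such $\Lambda$ can be released together at a constant multiple of the privacy cost of one.

## 1. INTRODUCTION

Generalization and suppression are attractive because the statements they produce are true. A released value may be vague, but it is not invented. Their weakness is that the choice of generalization can itself disclose a record. Differential privacy [5] excludes such disclosure, but its standard tools replace the anonymization algorithm by a noisy one.

Li, Qardaji and Su [15] showed that sampling can take the place of noise. One samples the table, generalizes the sampled records, and suppresses every class with fewer than $k$ members. Their generalization scheme must be independent of the data, or else be selected by a separate private mechanism.

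Fouad, Elbassioni and Bertino [7] sought a scalable method that optimizes the generalizations. They observed that the number of records covered by a generalization is supermodular, so a Lagrangian combination of risk and utility can be optimized in polynomial time. They also identified the main obstacle to privacy: the set of meaningful outputs changes with the input. Their mechanism combines sampling with the exponential mechanism [16] over $t$-frequent elements. Its analysis needs $t$ to be exponential in the number of attributes [7, eq. (10)].

This leaves a basic question. Can an exact, data-dependent generalization algorithm be made private by controlling only which records it sees?

**Our Contribution:** We answer this question positively for every rule that satisfies three order-theoretic conditions (Definition 1).

1. *Privacy.* Releasing the greatest common fixed point of the rule on $\lceil\log_2(1/\delta)\rceil$ samples is $(\epsilon,\delta)$-differentially private (Theorem 1). No sensitivity bound or public list of candidates is needed. The output is exactly what the rule returns on the table after the uncovered records are suppressed.
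2. *Utility.* Exact Lagrangian optimization with a submodular loss is such a rule. Suppose the loss increases in steps of at least 1. Then the private output is within a factor $(1+\gamma)^2$ of optimal above a polylogarithmic threshold on the price of loss, regardless of the number of attributes (Theorem 2). The same theorem covers the least common generalization in an arbitrary semilattice.
3. *The whole tradeoff.* Solutions for all prices above the threshold can be released at a constant multiple of the privacy cost of one. They yield a generalization of the table, apart from a bounded number of suppressed records, whose total loss is within $2+O(\gamma)$ of the best *nested* generalization (Theorem 3).

The privacy proof rests on a factorization. If a record is covered by an output, the probability of that output is a product with one factor per sample. An output whose probability rises noticeably when the record is occasionally sampled therefore becomes exponentially more likely when the record is always sampled. Since probabilities sum to 1 in the latter experiment too, such outputs must be rare.

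We do not approximate unrestricted optimal $k$-anonymity. Our objective is the linear case of the Lagrangian in [7], and we address its NP-hard threshold model only through random mixtures of generalizations.

Section 2 describes the model. Section 3 presents the mechanism and its analysis, and Section 4 gives lower bounds. Section 5 discusses related work, and Section 6 lists open problems.

## 2. THE DATA GENERALIZATION MODEL

### 2.1 Generalization Rules

#### 2.1.1 The Informal Model

A generalization is a description that covers some of the records. It might be a tuple of nodes in value generalization hierarchies, a vocabulary of permitted value combinations, or a linear subspace. Records that it does not cover are suppressed. A broader description suppresses fewer records but says less about each.

A rule chooses the description. We consider rules for which more data can only broaden the description, and for which a record that already fits gives no reason to change it.

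#### 2.1.2 The Formal Model

Let $(\mathcal L,\preceq,\vee)$ be a join-semilattice with a least element $\mathbf 0$, which we adjoin if necessary. It may be infinite. Released elements are written in a canonical form, so their representation carries no further information.

A table $\mathcal D$ is a finite multiset of elements of $\mathcal L$. Copies are treated as distinct records. For $S\subseteq\mathcal D$ and $\mathbf x\in\mathcal L$, put
$$\rho(\mathbf x,S)=\{\mathbf a\in S:\mathbf a\preceq\mathbf x\},\qquad \sigma(\mathbf x,S)=|S|-|\rho(\mathbf x,S)|.$$
These are the covered records and the number of suppressed records. We omit $S$ when $S=\mathcal D$. We write $\bigvee S$ for the join of $S$, with $\bigvee\emptyset=\mathbf 0$, and $\mathcal J(S)$ for the finite set of joins of subsets of $S$.

**Definition 1.** *A* generalization rule *is a map $M$ from tables to $\mathcal L$ with the following properties.*

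- **(R1)** *Soundness:* $M(S)\preceq\bigvee S$.
- **(R2)** *Monotonicity: if $S\subseteq S'$, then $M(S)\preceq M(S')$.*
- **(R3)** *Absorption: if $\mathbf a\preceq M(S)$, then $M(S+\mathbf a)=M(S)$.*

Here are three examples.

- The *join rule* $M(S)=\bigvee S$ returns the least common generalization.
- On a numerical attribute, *top-coding* returns the $k$th largest value, or $\mathbf 0$ if $|S|<k$.
- When records are sets of features, the *core rule* repeatedly suppresses any record having a feature that occurs fewer than $k$ times. It returns the features that remain. If the features are combinations of at most $m$ values, this enforces $k^m$-anonymity [19] by suppression.

### 2.2 The Lagrangian Model

**Definition 2.** *A loss $\ell:\mathcal L\to\mathbb R_+$ is* admissible *if $\ell(\mathbf 0)=0$, if $\ell(\mathbf y)\ge\ell(\mathbf x)+1$ whenever $\mathbf x\prec\mathbf y$, and if it is submodular:*
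$$\ell(\mathbf y\vee\mathbf z)-\ell(\mathbf y)\le\ell(\mathbf x\vee\mathbf z)-\ell(\mathbf x)\quad\text{whenever }\mathbf x\preceq\mathbf y.$$

For a price $\Lambda>0$, define the cost
$$c_\Lambda(\mathbf x,S)=\sigma(\mathbf x,S)+\Lambda\,\ell(\mathbf x).\tag{1}$$

The size of a vocabulary, the dimension of a subspace and the rank of a matroid flat are admissible losses.

To recover the setting of [7], let $\mathcal L$ be the product of chains that generalizes a fixed public reference record, and replace each record by its join with that reference. An additive, strictly decreasing utility gives an admissible loss after scaling. Minimizing (1) is then equivalent to maximizing objective (4) of [7] with $\kappa=1$ under risk Model II. The first term rewards a large crowd, and the second rewards a specific description.

Running times assume that joins, comparisons and rational values of $\ell$ can be computed in polynomial time. The next proposition uses the standard uncrossing argument for submodular functions [20].

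**Proposition 1.** *Let $\ell$ be admissible.*

*(i) The function $c_\Lambda(\cdot,S)$ has a greatest minimizer $M_\Lambda(S)$, which is computable in polynomial time.*

*(ii) $M_\Lambda$ is a generalization rule, and $M_\Lambda(S)\preceq M_{\Lambda'}(S)$ for $0<\Lambda'\le\Lambda$.*

*(iii) $M_\Lambda(\rho(\mathbf x,S))=\mathbf x$ if and only if*
$$|\rho(\mathbf x,S)\setminus\rho(\mathbf y,S)|\ge\Lambda\bigl(\ell(\mathbf x)-\ell(\mathbf y)\bigr)\quad\text{for all }\mathbf y\preceq\mathbf x.\tag{2}$$
*It suffices to check (2) for those $\mathbf y\preceq\mathbf x$ that lie in $\mathcal J(S)$.*

**Proof.** (i) The set function $f(A)=\ell(\bigvee A)$ is monotone and submodular. Put $g(A)=\Lambda f(A)-|A|$. For $A\subseteq S$ and $\mathbf x\in\mathcal L$,
$$c_\Lambda\bigl(\textstyle\bigvee A,S\bigr)\le|S|+g(A),\qquad |S|+g(\rho(\mathbf x,S))\le c_\Lambda(\mathbf x,S).$$
The second inequality is strict unless $\mathbf x=\bigvee\rho(\mathbf x,S)$. Hence the minimizers of $c_\Lambda$ are exactly the joins of the minimizers of $g$. The latter are closed under union, and the largest can be found in polynomial time [12].

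(ii) Property (R1) follows from (i). Let $S\subseteq S'$ and $\Lambda'\le\Lambda$. Define $g'$ using $\Lambda'$, and let $A\subseteq S$ and $A'\subseteq S'$ be the largest minimizers of $g$ and $g'$. Then
$$g'(A\cup A')-g'(A')\le\Lambda'\bigl(f(A)-f(A\cap A')\bigr)-|A\setminus A'|\le g(A)-g(A\cap A')\le0.$$
Thus $A\subseteq A'$, which proves both monotonicity statements.

Adding a record $\mathbf a\preceq M_\Lambda(S)$ leaves the cost of $M_\Lambda(S)$ unchanged and lowers no cost. So $M_\Lambda(S)$ remains a minimizer and no new minimizer appears. This proves (R3).

(iii) Every minimizer for the table $\rho(\mathbf x,S)$ lies in $\mathcal J(S)$ and below $\mathbf x$. So $\mathbf x$ is the greatest minimizer exactly when no such element has a smaller cost. This is condition (2). □

## 3. SATISFYING DIFFERENTIAL PRIVACY

**Definition 3.** *A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if*
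$$\Pr[\mathcal A(\mathcal D)\in\mathcal G]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in\mathcal G]+\delta$$
*for every set of outputs $\mathcal G$ and all tables $\mathcal D,\mathcal D'$ that differ by the addition or removal of one record.*

Throughout this section, $0<\epsilon\le1$, $0<\delta\le1/4$, and
$$T=\lceil\log_2(1/\delta)\rceil\ge2,\qquad p=\frac{\epsilon}{2T}\le\frac14.$$
A *$p$-sample* contains each record independently with probability $p$.

### 3.1 Challenges

Running a rule on one sample is not enough, even when the rule has a crowd-size parameter.

**Example 1.** Apply top-coding to one $p$-sample of the table $\{1,\dots,n\}$. A value $v$ is output when it is sampled together with exactly $k-1$ larger values. For $n-v\approx k/p$, this has probability $\Omega(p/\sqrt k)$. If $v$ is removed from the table, the probability is zero. Thus $\delta$ can decrease only polynomially in $k$, in contrast to the exponential decrease for fixed schemes [15].

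The disclosure occurs because the output is an accident of one sample. We will require the same output to be reproduced on several independent samples.

### 3.2 Supported Elements

Fix a generalization rule $M$. We say that $S$ *supports* $\mathbf x$ if
$$M(\rho(\mathbf x,S))=\mathbf x.$$
By (R1), the left side is always at most $\mathbf x$. Together with (R2), this shows that if $S$ supports $\mathbf x$, then so does every table containing $S$.

The next lemma says that once $\mathbf x$ is supported, it no longer matters which records below $\mathbf x$ were sampled.

**Lemma 1.** *Suppose $S\subseteq\mathcal D$ supports $\mathbf x$, and let $\mathbf y\succeq\mathbf x$. Then*
$$M(\rho(\mathbf y,S))=M\bigl(\rho(\mathbf y,S)\cup\rho(\mathbf x,\mathcal D)\bigr).$$

**Proof.** By (R2), $M(\rho(\mathbf y,S))\succeq M(\rho(\mathbf x,S))=\mathbf x$. Add the missing records of $\rho(\mathbf x,\mathcal D)$ one at a time and apply (R3). □

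### 3.3 The Mechanism

**Algorithm 1** $\mathcal A_M(\mathcal D,\epsilon,\delta)$

**Input:** a table $\mathcal D$ and a generalization rule $M$
**Output:** an element of $\mathcal L$

1. draw independent $p$-samples $S_1,\dots,S_T$ of $\mathcal D$
2. $\mathbf x:=\bigvee(S_1\cup\dots\cup S_T)$
3. **repeat**
4. &emsp;**for** $j=1,\dots,T$ **do** $\mathbf x:=M(\rho(\mathbf x,S_j))$
5. **until** a complete pass leaves $\mathbf x$ unchanged
6. **return** $\mathbf x$

The samples are drawn once and kept secret. Everything after step 1 is deterministic.

**Theorem 1.** *Let $M$ be any generalization rule.*

*(i) Algorithm 1 makes at most $T(|\mathcal D|+2)$ calls to $M$. Its output $\mathbf g$ is the greatest element supported by all of $S_1,\dots,S_T$. In particular, $\mathbf g=M(\rho(\mathbf g,\mathcal D))\preceq M(\mathcal D)$.*

*(ii) Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

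**Outline of the proof:** We fix one record and compare three experiments. The record is placed in no sample, in each sample with probability $p$, or in every sample. Outputs that do not cover it are handled by monotonicity. For outputs that cover it, Lemma 1 gives a product formula, and the third experiment bounds the exceptional probability.

**Proof.** (i) By (R1), $\mathbf x$ never increases. Suppose the set $R=\rho(\mathbf x,\mathcal D)$ is unchanged throughout a pass. The values computed in that pass are $\mathbf x_j=M(R\cap S_j)$, and $\mathbf x_1\succeq\dots\succeq\mathbf x_T$. The next pass starts by computing $\mathbf x_1$ again, so $\mathbf x_1\preceq\mathbf x_T$. All these values are therefore equal, and the algorithm stops. Since $R$ can shrink at most $|\mathcal D|$ times, there are at most $|\mathcal D|+2$ passes.

The final element is supported by every sample. Let $\mathbf y$ be any element with this property. Initially $\mathbf y\preceq\mathbf x$ by (R1). Each update preserves this, since
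$$\mathbf y=M(\rho(\mathbf y,S_j))\preceq M(\rho(\mathbf x,S_j)).$$
The last assertion of (i) holds because $\mathcal D\supseteq S_1$ also supports $\mathbf g$.

(ii) Fix $\mathbf a_0\in\mathcal D$. For $q\in[0,1]$, let $P_q$ be the output distribution when $\mathbf a_0$ enters each sample independently with probability $q$ and all other records are sampled as before. Then $P_p$ is the distribution on $\mathcal D$, and $P_0$ is the distribution on $\mathcal D-\mathbf a_0$. All these distributions have finite support.

**Claim 1.** *For every $\mathbf x$, $P_0(\mathbf x)\le e^\epsilon P_p(\mathbf x)$.*

*Proof.* The record $\mathbf a_0$ is in no sample with probability $(1-p)^T\ge e^{-2pT}=e^{-\epsilon}$. □

**Claim 2.** *If $\mathbf a_0\not\preceq\mathbf x$, then $P_p(\mathbf x)\le P_0(\mathbf x)$.*

*Proof.* Suppose the output is $\mathbf x$, and delete $\mathbf a_0$ from every sample. The sets $\rho(\mathbf x,S_j)$ do not change, so all samples still support $\mathbf x$. Deletion creates no new supported element. By (i), the output is still $\mathbf x$. □

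**Claim 3.** *If $\mathbf a_0\preceq\mathbf x$, then $P_p(\mathbf x)\le e^\epsilon P_0(\mathbf x)+2^{-T}P_1(\mathbf x)$.*

*Proof.* By (i) and Lemma 1, the output is $\mathbf x$ exactly when both of the following events occur:

- every $S_j$ supports $\mathbf x$;
- no $\mathbf y\succ\mathbf x$ satisfies $M(\rho(\mathbf y,S_j)\cup\rho(\mathbf x,\mathcal D))=\mathbf y$ for all $j$.

The first event depends only on the sampling of records in $\rho(\mathbf x,\mathcal D)$. The second depends only on the sampling of the other records. The events are thus independent, and the probability $Q$ of the second does not depend on $q$.

Let $s_0$ and $s_1$ be the probabilities that one sample supports $\mathbf x$, given that it omits or contains $\mathbf a_0$, respectively. Since the samples are independent,
$$P_q(\mathbf x)=Q\,\bigl((1-q)s_0+qs_1\bigr)^T.\tag{3}$$

If $s_1\le3s_0$, then (3) gives
$$P_p(\mathbf x)\le(1+2p)^TP_0(\mathbf x)\le e^\epsilon P_0(\mathbf x).$$
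Otherwise,
$$(1-p)s_0+ps_1\le\frac{1+2p}{3}\,s_1\le\frac{s_1}{2},$$
and (3) gives $P_p(\mathbf x)\le2^{-T}P_1(\mathbf x)$. □

Sum Claims 2 and 3 over a set of outputs $\mathcal G$. Since $P_1$ is a probability distribution,
$$P_p(\mathcal G)\le e^\epsilon P_0(\mathcal G)+2^{-T}\le e^\epsilon P_0(\mathcal G)+\delta.$$
Claim 1 gives the reverse inequality. □

**Personalized privacy:** The proof uses only the sampling rate of $\mathbf a_0$. Each owner may therefore choose a level $\epsilon_{\mathbf a}\le1$, be sampled at rate $\epsilon_{\mathbf a}/(2T)$, and receive an $(\epsilon_{\mathbf a},\delta)$ guarantee, whatever the other owners choose.

### 3.4 Utility

Suppressing one record can remove the support for others, so the loop in Algorithm 1 might cascade. Theorem 1(i) lets us avoid analyzing this process. It is enough to exhibit one good element that all the samples support.

For instance, use the join rule on sets of features. Suppose a subtable has $m$ features in all, each occurring in it at least $p^{-1}\ln(mT/\beta)$ times. With probability at least $1-\beta$, each of these features appears in a record of the subtable in every sample. The whole subtable is then covered, however many features each record has.

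**Theorem 2.** *Let $n=|\mathcal D|$ and $0<\beta<1$.*

*(i) Let $M$ be the join rule, and suppose that chains in $\mathcal J(\mathcal D)$ have length at most $h$, where $h\ge1$. With probability at least $1-\beta$, Algorithm 1 suppresses at most*
$$\frac{2Th}{\epsilon}\ln\frac{hT}{\beta}$$
*records.*

*(ii) Let $\ell$ be admissible, let $0<\gamma\le1$, and suppose*
$$\Lambda\ge\frac{16}{p\gamma^2}\ln\frac{4T(n+1)^2}{\beta}.\tag{4}$$
*Run Algorithm 1 with the rule $M_{p\Lambda}$. With probability at least $1-\beta$, its output $\mathbf g$ satisfies*
$$M_{(1+\gamma)\Lambda}(\mathcal D)\preceq\mathbf g\preceq M_{\Lambda/(1+\gamma)}(\mathcal D)\tag{5}$$
*and*
$$c_\Lambda(\mathbf g)\le(1+\gamma)^2\min_{\mathbf y\in\mathcal L}c_\Lambda(\mathbf y).\tag{6}$$

Part (i) does not assume submodularity. For vectors in $\mathbb F^d$, for example, $h\le d$. The output is then a subspace of their span containing all but $O(d\log(1/\delta)\log(dT/\beta)/\epsilon)$ of them.

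For part (ii), put
$$w(\mathbf y,\mathbf x)=|\rho(\mathbf x)\setminus\rho(\mathbf y)|\qquad(\mathbf y\preceq\mathbf x).$$
We need a counting bound. It follows the random contraction argument for cuts [14], which Quanrud [18] extended to submodular functions.

**Lemma 2.** *Let $\mathbf x=M_K(\mathcal D)$ with $K\ge1$, and let $j\ge1$ be an integer. At most $(n+1)^{2j}$ elements $\mathbf y\in\mathcal J(\mathcal D)$ satisfy $\mathbf y\preceq\mathbf x$ and $w(\mathbf y,\mathbf x)\le jK$.*

**Proof.** For $\mathbf z\preceq\mathbf x$, put $\Delta(\mathbf z)=\ell(\mathbf x)-\ell(\mathbf z)$. Optimality of $\mathbf x$ gives $w(\mathbf z,\mathbf x)\ge K\Delta(\mathbf z)$. In particular, $\Delta(\mathbf 0)\le n$.

Start at $\mathbf z=\mathbf 0$. While $\Delta(\mathbf z)\ge j+1$, join $\mathbf z$ with a uniformly random record of $\rho(\mathbf x)\setminus\rho(\mathbf z)$.

Fix $\mathbf y$ as in the statement. If $\mathbf z\preceq\mathbf y$, the next step preserves this relation with probability
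$$1-\frac{w(\mathbf y,\mathbf x)}{w(\mathbf z,\mathbf x)}\ge1-\frac{j}{\lfloor\Delta(\mathbf z)\rfloor}.$$
Each step lowers $\lfloor\Delta(\mathbf z)\rfloor$ by at least 1. By induction on this integer, the final $\mathbf z$ lies below $\mathbf y$ with probability at least
$$\prod_{i=j+1}^{n}\Bigl(1-\frac ji\Bigr)\ge(n+1)^{-j}.$$

In that event, $\mathbf y$ is the join of $\mathbf z$ and at most $j$ records, because every strict increase costs at least one unit of loss. For each final $\mathbf z$ there are at most $(n+1)^j$ such joins. Summing the probabilities over $\mathbf y$ proves the bound. □

**Proof** (of Theorem 2). (i) Let $r(\mathbf y)$ be the length of the longest chain from $\mathbf 0$ to $\mathbf y$ in $\mathcal J(\mathcal D)$. Put $K=p^{-1}\ln(hT/\beta)$, and choose $\mathbf x\in\mathcal J(\mathcal D)$ minimizing $\sigma(\mathbf x)+Kr(\mathbf x)$. Comparison with $\bigvee\mathcal D$ gives $\sigma(\mathbf x)\le Kh$. Moreover,
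$$w(\mathbf z,\mathbf x)\ge K\bigl(r(\mathbf x)-r(\mathbf z)\bigr)$$
for all $\mathbf z\preceq\mathbf x$ in $\mathcal J(\mathcal D)$.

Give each record of $\rho(\mathbf x)$ an independent exponential clock of rate 1. Let $\mathbf z_t$ be the join of the records whose clocks have rung by time $t$, and put $\Delta_t=r(\mathbf x)-r(\mathbf z_t)$.

At time $t$, at least $K\Delta_t$ of these records are not covered by $\mathbf z_t$. None of their clocks has rung, and each would lower $\Delta_t$ by at least 1. Hence $\frac{d}{dt}\mathbb E\Delta_t\le-K\,\mathbb E\Delta_t$, and so
$$\Pr[\mathbf z_t\ne\mathbf x]\le\mathbb E\Delta_t\le he^{-Kt}.$$

At time $t=-\ln(1-p)\ge p$, the records whose clocks have rung form a $p$-sample. One sample thus fails to support $\mathbf x$ with probability at most $\beta/T$. With probability at least $1-\beta$, all samples support $\mathbf x$, and then $\mathbf g\succeq\mathbf x$.

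(ii) Write
$$\mathbf x^-=M_{(1+\gamma)\Lambda}(\mathcal D),\qquad\mathbf x^+=M_{\Lambda/(1+\gamma)}(\mathcal D),\qquad\theta=(n+1)^2e^{-\gamma^2p\Lambda/16}.$$
By (4), $\theta\le\beta/(4T)$.

**Claim 4.** *A $p$-sample supports $\mathbf x^-$ under $M_{p\Lambda}$ with probability at least $1-2\theta$.*

*Proof.* Put $K=(1+\gamma)\Lambda$. Fix $\mathbf y\prec\mathbf x^-$ in $\mathcal J(\mathcal D)$, and let $w=w(\mathbf y,\mathbf x^-)$. Then
$$w\ge K\bigl(\ell(\mathbf x^-)-\ell(\mathbf y)\bigr)\ge K.$$
Condition (2) at price $p\Lambda$ holds for $\mathbf y$ if at least $pw/(1+\gamma)$ of these $w$ records are sampled. Since $1/(1+\gamma)\le1-\gamma/2$, the Chernoff bound gives failure probability at most $e^{-\gamma^2pw/8}$.

Group the elements $\mathbf y$ by $j=\lceil w/K\rceil$. Within a group, $w\ge jK/2$. By Lemma 2, the total failure probability is at most $\sum_{j\ge1}\theta^j\le2\theta$. □

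**Claim 5.** *Fix $\mathbf x\in\mathcal J(\mathcal D)$. With probability at least $1-2\theta$,*
$$w(\mathbf x,\mathbf x\vee\mathbf g)\ge\frac{\Lambda}{1+\gamma}\bigl(\ell(\mathbf x\vee\mathbf g)-\ell(\mathbf x)\bigr).\tag{7}$$

*Proof.* Put $\mathbf z=\bigvee\bigl(\rho(\mathbf g,S_1)\cap\rho(\mathbf x,S_1)\bigr)$, which lies below both $\mathbf g$ and $\mathbf x$. Since $S_1$ supports $\mathbf g$, condition (2) and submodularity give
$$|\rho(\mathbf g,S_1)\setminus\rho(\mathbf x,S_1)|\ge p\Lambda\bigl(\ell(\mathbf g)-\ell(\mathbf z)\bigr)\ge p\Lambda\bigl(\ell(\mathbf x\vee\mathbf g)-\ell(\mathbf x)\bigr).$$

Suppose (7) fails. Then there is $\mathbf y\succ\mathbf x$ in $\mathcal J(\mathcal D)$, with $\Delta=\ell(\mathbf y)-\ell(\mathbf x)$, such that $\rho(\mathbf y)\setminus\rho(\mathbf x)$ has fewer than $\Lambda\Delta/(1+\gamma)$ records, while at least $p\Lambda\Delta$ of them lie in $S_1$.

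For a fixed $\mathbf y$, the Chernoff bound gives probability at most $e^{-\gamma^2p\Lambda\Delta/6}$ for this event. At most $(n+1)^j$ elements $\mathbf y$ have $\lfloor\Delta\rfloor=j$, since each is the join of $\mathbf x$ and at most $j$ records. The union bound is again at most $\sum_{j\ge1}\theta^j\le2\theta$. □

Apply Claim 4 to all $T$ samples, and Claim 5 to $\mathbf x^+$ and $\mathbf x^-$. The total failure probability is at most $(2T+4)\theta\le\beta$. Assume none of these failures occurs.

Claim 4 gives $\mathbf g\succeq\mathbf x^-$. Inequality (7) for $\mathbf x^+$ says that $\mathbf x^+\vee\mathbf g$ is also a minimizer at price $\Lambda/(1+\gamma)$. Since $\mathbf x^+$ is the greatest minimizer, $\mathbf g\preceq\mathbf x^+$. This proves (5).

Finally, put $w=w(\mathbf x^-,\mathbf g)\le\sigma(\mathbf x^-)$. By (7) for $\mathbf x^-$,
$$c_\Lambda(\mathbf g)\le c_\Lambda(\mathbf x^-)-w+(1+\gamma)w\le(1+\gamma)\,c_{(1+\gamma)\Lambda}(\mathbf x^-)\le(1+\gamma)^2\min_{\mathbf y}c_\Lambda(\mathbf y).\qquad\square$$

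### 3.5 Releasing the Whole Tradeoff

A publisher may not know which price is appropriate. Ordinary composition would charge for every price tried. However, (5) shows that each record matters at only a few prices.

Let $N\ge2$ be a public bound on the table size, let $\ell$ be admissible, and fix $0<\gamma\le1$.

**Algorithm 2** Tradeoff$(\mathcal D,\epsilon,\delta,\gamma,N)$

**Input:** a table $\mathcal D$ with at most $N$ records
**Output:** generalizations $\mathbf g_0,\dots,\mathbf g_I$

1. $I:=\lceil\log_{1+\gamma}N\rceil$ and $\beta:=\delta/(I+1)$
2. $\Lambda_0:=\bigl\lceil\frac{16}{p\gamma^2}\ln\frac{4T(N+1)^2}{\beta}\bigr\rceil$, and $\Lambda_i:=(1+\gamma)^i\Lambda_0$
3. **for** $i=0,\dots,I$ **do** compute $\mathbf g_i$ by Algorithm 1 with the rule $M_{p\Lambda_i}$ and fresh samples
4. **return** $(\mathbf g_0,\dots,\mathbf g_I)$

Here $\Lambda_0=O\bigl(\log(1/\delta)\log(N/\gamma\delta)/(\epsilon\gamma^2)\bigr)$.

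A *nested generalization* of $\mathcal D$ assigns to each record an element covering it, with all assigned elements lying on one chain. Its loss is the sum of the losses assigned to the records.

**Theorem 3.** *On tables of at most $N$ records, Algorithm 2 is $(4\epsilon,5\delta)$-differentially private. Put $\kappa=(1+\gamma)^3$. With probability at least $1-\delta$, all of the following hold.*

*(i) For every $\Lambda\ge\Lambda_0$, some $\mathbf g_i$ satisfies $c_\Lambda(\mathbf g_i)\le\kappa\min_{\mathbf y}c_\Lambda(\mathbf y)$.*

*(ii) For every $\mathbf y\in\mathcal L$, there is a distribution on the released elements with*
$$\mathbb E\,\ell(\mathbf g_i)\le\kappa\,\ell(\mathbf y),\qquad\mathbb E\,\sigma(\mathbf g_i)\le\kappa\bigl(\sigma(\mathbf y)+\Lambda_0\ell(\mathbf y)\bigr).$$

*(iii) Assign to each record a released element of least loss that covers it, and suppress the record if there is none. At most $(1+\gamma)\Lambda_0\,\ell(\bigvee\mathcal D)$ records are suppressed. The total loss of the others is at most $1+\kappa$ times that of any nested generalization of $\mathcal D$.*

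Part (ii) is a guarantee in expectation for the threshold model, for all utility thresholds at once.

**Proof.** *Privacy.* Fix $\mathbf a_0\in\mathcal D$, and put $\mathcal D'=\mathcal D-\mathbf a_0$. We first observe that
$$M_{K+1}(\mathcal D)\preceq M_K(\mathcal D')\qquad(K>0).\tag{8}$$
Indeed, let $\mathbf x=M_{K+1}(\mathcal D)$ and $\mathbf y\prec\mathbf x$. Then
$$w(\mathbf y,\mathbf x)\ge(K+1)\bigl(\ell(\mathbf x)-\ell(\mathbf y)\bigr)\ge K\bigl(\ell(\mathbf x)-\ell(\mathbf y)\bigr)+1.$$
By (2), $\mathcal D'$ supports $\mathbf x$ under $M_K$. Property (R2) now gives (8).

Let $\Lambda^*=\sup\{K:\mathbf a_0\preceq M_K(\mathcal D)\}$. Couple the executions on $\mathcal D$ and $\mathcal D'$ by using the same sampling decisions for all other records.

- If $\Lambda_i>(1+\gamma)\Lambda^*$, then (5) shows that the $i$th output on $\mathcal D$ does not cover $\mathbf a_0$, except with probability $\beta$. The two outputs then agree, as in Claim 2.
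- If $(1+\gamma)^2\Lambda_i<\Lambda^*$, then $(1+\gamma)\Lambda_i+1<\Lambda^*$, because $\gamma\Lambda_0\ge1$. By (8) and (5), the $i$th output on $\mathcal D'$ covers $\mathbf a_0$, except with probability $\beta$. By Lemma 1, inserting $\mathbf a_0$ into samples then creates no larger commonly supported element. The two outputs agree again.

The remaining indices satisfy
$$\Lambda^*/(1+\gamma)^2\le\Lambda_i\le(1+\gamma)\Lambda^*.$$
There are at most four of them, and they are determined by $\mathcal D$ and $\mathbf a_0$. By Theorem 1 and basic composition [5], their joint output satisfies the $(4\epsilon,4\delta)$ inequalities for this pair of tables. The other outputs are independent of these, and their joint distributions on the two tables are within total variation distance $(I+1)\beta=\delta$. This proves privacy.

For utility, assume (5) and (6) at every index. This holds with probability at least $1-\delta$. Since $\Lambda_I/(1+\gamma)>N$, we then have $\mathbf g_I=\mathbf 0$.

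(i) If $\Lambda\le\Lambda_I$, choose $i$ with $\Lambda_i\le\Lambda\le(1+\gamma)\Lambda_i$ and apply (6). For larger $\Lambda$, the element $\mathbf 0$ is optimal.

(ii) Suppose no such distribution exists. Separation in the plane gives $\alpha,\alpha'\ge0$ such that, for every $i$,
$$\alpha\,\sigma(\mathbf g_i)+\alpha'\ell(\mathbf g_i)>\kappa\bigl[\alpha\bigl(\sigma(\mathbf y)+\Lambda_0\ell(\mathbf y)\bigr)+\alpha'\ell(\mathbf y)\bigr].$$
Since $\ell(\mathbf g_I)=0$, we have $\alpha>0$. Then $\Lambda=\Lambda_0+\alpha'/\alpha$ contradicts (i).

(iii) We use Fujishige's theorem on the lexicographically optimal base [8], applied to $f(A)=\ell(\bigvee A)$. It provides weights $v_{\mathbf a}\ge0$ with two properties:

- $\sum_{\mathbf a\in A}v_{\mathbf a}\le f(A)$ for every $A\subseteq\mathcal D$;
- for each $K>0$, the largest minimizer of $Kf(A)-|A|$ is $\{\mathbf a:v_{\mathbf a}\le1/K\}$, and the preceding inequality is an equality on this set.

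Call $\mathbf a$ *good* if $v_{\mathbf a}\le1/((1+\gamma)\Lambda_0)$. By (5), every good record is covered by $\mathbf g_0$. The number of other records is
$$\sigma\bigl(M_{(1+\gamma)\Lambda_0}(\mathcal D)\bigr)\le(1+\gamma)\Lambda_0\,\ell\bigl(\textstyle\bigvee\mathcal D\bigr),$$
by comparison with $\bigvee\mathcal D$.

We show that every covered record $\mathbf a$ receives loss at most
$$\sum_{\mathbf b:\ v_{\mathbf b}\le\kappa v_{\mathbf a}}v_{\mathbf b}.\tag{9}$$
Let $i$ be the largest index with $\mathbf a\preceq\mathbf g_i$. If $i=I$, the loss is zero. Otherwise $\mathbf a\not\preceq\mathbf g_{i+1}$, so (5) gives $v_{\mathbf a}>1/((1+\gamma)^2\Lambda_i)$. The upper bound in (5) shows that $\ell(\mathbf g_i)$ is at most the total weight of the records with $v_{\mathbf b}\le(1+\gamma)/\Lambda_i$. Since $(1+\gamma)/\Lambda_i<\kappa v_{\mathbf a}$, this proves (9).

Put
$$B=\sum_{\mathbf a}v_{\mathbf a}+\sum_{\{\mathbf a,\mathbf b\}}\min(v_{\mathbf a},v_{\mathbf b}),$$
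where the second sum is over unordered pairs of distinct records. When (9) is summed over $\mathbf a$, a pair contributes at most $1+\kappa$ times its smaller weight. Our total loss is therefore at most $(1+\kappa)B$.

In a nested generalization, the loss assigned to a record is at least the total weight of the records covered by its assigned element. For each pair of records, one of the two assigned elements covers both. Its total loss is therefore at least $B$. □

## 4. LOWER BOUNDS

We first show that absorption cannot be dropped from Theorem 1.

**Example 2.** Let records be finite sets of items, and let $\mathbf a_0=\{u,v\}$. Define $M(S)=\bigcup S$ if $\mathbf a_0\in S$. Otherwise, let $M(S)$ consist of the items occurring at least twice. This map satisfies (R1) and (R2), but not (R3).

Let $\mathcal D$ contain $\mathbf a_0$, many copies of $\{u\}$ and $\{v\}$, and two copies of $\{i\}$ for each $i=1,\dots,m$. With probability tending to 1, the output contains $u$ and $v$. If $\mathbf a_0$ lies in exactly $j$ samples, each item $i$ is then released independently with probability
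$$(p^2)^{T-j}(2p-p^2)^j.$$
As $m$ grows, the fraction of released items determines $j$. The event $j\ge1$ has probability at least $1-e^{-\epsilon/2}>\epsilon/4$, and it is impossible without $\mathbf a_0$. So Algorithm 1 with this map is not $(\epsilon',\epsilon/4)$-differentially private for any finite $\epsilon'$.

The utility bounds also cannot be improved by more than logarithmic factors, in the following senses. The arguments are standard applications of group privacy, and they allow mechanisms that add noise.

**Proposition 2.** *Let $\mathcal A$ be $(\epsilon,\delta)$-differentially private.*

*(i) Suppose $\mathcal L$ has a chain $\mathbf 0\prec\mathbf a_1\prec\dots\prec\mathbf a_h$, and $\mathcal A$ always returns a join of input records. If*
$$k=\Bigl\lfloor\frac1{2\epsilon}\ln\frac{\epsilon}{2h\delta}\Bigr\rfloor\ge1,$$
*then on some table $\mathcal A$ suppresses $hk$ records with probability at least $1/2$.*

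*(ii) Let $\mathcal L$ consist of the finite subsets of $\mathbb N$, with $\ell(\mathbf x)=|\mathbf x|$. Suppose that on every table of positive optimal cost, $\mathcal A$ achieves less than twice the optimum of $c_\Lambda$ with probability at least $1/2$. Then*
$$\lceil2\Lambda\rceil\ge\frac1{2\epsilon}\ln\frac{\epsilon}{2\delta}.$$

**Proof.** Iterating Definition 3 shows that if an event has probability $q$ on one table, then on a table at distance $k$ it has probability at most
$$e^{k\epsilon}q+ke^{k\epsilon}\delta\le e^{k\epsilon}q+e^{2k\epsilon}\delta/\epsilon.$$

(i) Take $k$ copies of each $\mathbf a_i$. Removing the copies of $\mathbf a_i$ makes the output $\mathbf a_i$ impossible. So each $\mathbf a_i$ is output with probability at most $1/(2h)$. With probability at least $1/2$, the output is $\mathbf 0$.

(ii) Take $k=\lceil2\Lambda\rceil$ copies of $\{i\}$. The optimum is $\Lambda$, while any output omitting $i$ costs at least $2\Lambda$. Thus $i$ is released with probability at least $1/2$. On the empty table, the probability of releasing $i$ tends to zero as $i\to\infty$. Hence $1/2\le e^{2k\epsilon}\delta/\epsilon$. □

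## 5. RELATED WORK

**Privacy from sampling.** Chaudhuri and Mishra [3] studied when a sample can be released directly. Li, Qardaji and Su [15] proved privacy for sampling followed by a fixed generalization scheme and suppression of small classes. Bharadwaj and Cormode [2] analyzed sample-and-threshold histograms. Gehrke et al. [10] showed that sampling strengthens crowd-blending privacy to differential privacy. Our rules need not be crowd-blending: in Example 1, the rule outputs the value of a single individual.

Ghazi et al. [11] use subsampling to turn one-sided privacy into two-sided privacy, and Claim 1 is an instance of that elementary observation. The independence of covered and uncovered records also underlies sampling lemmas in geometric optimization [9]. To our knowledge, the common fixed point of several samples and its analysis through (3) are new.

**Private optimization.** The semilattice model, the use of supermodular coverage and the problem of an input-dependent range come from [7]. That paper optimizes a separate generalization for each record, whereas we release generalizations shared by the table.

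Dalirrooyfard, Mitrović and Nevmyvaka [4] obtain private minimum cuts by adding random edge weights. Exact optimization of a randomly perturbed objective is also used for hypergraph density in [1]. Such perturbations are attached to a public set of coordinates. Algorithm 1 requires no coordinates.

**Input-dependent ranges.** Kaplan et al. [13] gave an efficient private algorithm for linear span whose loss is quadratic in the dimension. Moran and Yan [17] obtained linear dependence through an exponential mechanism over data-dependent candidates, leaving computational efficiency open. Their score, like (1), trades coverage against rank. Theorem 2(i) is efficient and has nearly linear dependence. Wang and Ye [21] use closures that are robust to deletions for private language generation.

**Combinatorial tools.** Lemma 2 adapts [14, 18]. The non-private factor 2 for nested generalizations comes from decomposing a submodular function by density, as in Fokkink, Lidbetter and Végh [6]. Theorem 3 shows that an approximate version of this decomposition can be released using sampling alone.

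## 6. CONCLUSION AND FUTURE DIRECTIONS

Every sound, monotone and absorbing generalization rule can be made differentially private by suppressing records until it gives the same answer on a few independent samples. Submodularity of the loss, which makes the Lagrangian model tractable, also gives its exact optimizer these three properties. For admissible losses, this yields a private approximation of the whole tradeoff curve above a polylogarithmic price.

Three questions remain. First, Example 1 rules out a single sample for general rules, but we do not know whether one sample suffices for the Lagrangian rule at a polylogarithmic price. Second, logarithmic factors separate Theorem 2 from Proposition 2. Third, we do not know whether repeated sampling can handle rules that partition a table into unrelated classes. Such rules are usually not monotone, so a greatest common fixed point need not exist.
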